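# Universal Masking Channels at the Cost of One Hardcore Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Gopalan, Prabhakaran and Tankala (2026) showed that the hardness of learning a $k$-valued label with a class $\mathcal C$ equals the best fidelity of a channel that masks the label from $\mathcal C$. They also constructed one channel that is nearly optimal for many *monotone* fidelity functions at once, and another for *monotone mixing* fidelity functions. Their construction combines $O(B^2\log(k)/\varepsilon^2)$ functions, where $B$ is an assumed bound on a pointwise duality gap. It reads all $k$ coordinates of these functions and is optimal up to an additive error. We strengthen this theorem for both families.

- One channel, built from $O(1/\varepsilon^2)$ members of $\mathcal C$, serves the entire family, with no boundedness assumption and no additive loss of fidelity. It can be sampled in $\mathrm{poly}(1/\varepsilon)$ operations, whatever the size of the alphabet.
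- When error is measured relative to a density $\delta$, as in the hardcore lemma, a universal multiclass hardcore measure needs only $O(\log(2/\delta)/\varepsilon^2)$ members. The previous bound was $O(1/(\varepsilon\delta)^2)$ even for binary labels.
- Both numbers of members are optimal, already for a single fidelity function. Outside the two families, the factor $\log k$ is necessary in general.

## 1 Introduction

How much more does it cost to certify that a function is hard under many losses than under one?

Let $(\mathbf x,\mathbf y)$ be distributed over $\mathcal X\times[k]$, where $\mathcal X$ is finite and $k\ge2$. Let $u\in\Delta_k$ be the uniform distribution. An *action* is a function $a:\mathcal X\to\mathbb R^k$, with coordinates $a(x,j)$. A *channel* assigns a distribution $W(x,y)\in\Delta_k$ over noisy labels to each pair $(x,y)$. A *fidelity function* $h(y,z)$ is closed, proper and concave in $z\in\Delta_k$. For a finite class $\mathcal C$ of actions, put

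$$
\begin{aligned}
\mathrm{Adv}_{\mathcal C}(W)&=\max_{c\in\mathcal C}\big|\mathbb E\langle c(\mathbf x),W(\mathbf x,\mathbf y)-u\rangle\big|,\\
\mathrm{Fid}_h(W)&=\mathbb E\,h(\mathbf y,W(\mathbf x,\mathbf y)),\\
\mathrm{Loss}_h(a)&=\mathbb E\sup_{z\in\Delta_k}\big[h(\mathbf y,z)-\langle a(\mathbf x),z-u\rangle\big].
\end{aligned}
$$

The channel is *$(\mathcal C,\varepsilon)$-masking* if $\mathrm{Adv}_{\mathcal C}(W)\le\varepsilon$. The last quantity is the expected conjugate loss of $h$ at the centered version of $a$. Gopalan, Prabhakaran and Tankala generalized the hardcore lemma [Imp95, Hol05] as follows.

**Theorem 1.1 (Hardness vs Fidelity [GPT26, Theorem 1.9]).** *For every fidelity function $h$ and every $\varepsilon\ge0$,*

$$
\inf_{\lambda\in\mathbb R^{\mathcal C}}\ \mathrm{Loss}_h\Big(\sum_c\lambda_c c\Big)+\varepsilon\|\lambda\|_1
=\max\{\mathrm{Fid}_h(W):\mathrm{Adv}_{\mathcal C}(W)\le\varepsilon\}.
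$$

We write $V_h(\mathcal C,\varepsilon)$ for this common value.

**From One Fidelity Function to All.** The maximizing channel depends on $h$. For two families, [GPT26] showed that this dependence can be approximately removed.

**Definition 1.2 (Monotone and Mixing Fidelities).** A *profile* is a nondecreasing, concave, upper semicontinuous function $\psi:[0,1]\to\mathbb R\cup\{-\infty\}$ with $\psi(1)$ finite.

- Its *monotone* fidelity is $h(y,z)=\psi(z_y)$.
- Its *monotone mixing* fidelity, or *mixing* fidelity for short, is $h(y,z)=\psi(\mu)$ if $z=\mu e_y+(1-\mu)u$ with $\mu\in[0,1]$, and $-\infty$ otherwise.

In either family, the *density* $\mathrm{dens}(W)$ is the fidelity for the identity profile $\psi(\mu)=\mu$.

The universal theorem of [GPT26, Theorems 1.20 and 6.4–6.6] builds a model $p:\mathcal X\to\Delta_k$ from $O(B^2\log(k)/\varepsilon^2)$ functions. For each $h$ in a given collection, $p$ yields a $(\mathcal C,\varepsilon)$-masking channel $W$ and an action $a$ with $\mathrm{Loss}_h(a)\le\mathrm{Fid}_h(W)+O(\varepsilon)$. Within either family above, $W$ does not depend on $h$.

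Here $B$ bounds the members of $\mathcal C$ and the pointwise gap between the loss and fidelity of the best responses. No finite $B$ covers a whole family, since the families are closed under scaling. Even for the mixing identity profile, exact best responses have $B\ge k-1$ (Appendix A). Moreover, computing $p(x)$ takes at least $k$ operations, which is exponential in the length of a label.

**Our Contributions.**

1. **(Section 1.1 and Sections 3–5)** For both families, we remove the dependence on $k$, the parameter $B$, and the additive error.
2. **(Section 1.2 and Sections 4–5)** We make the masking error proportional to the density, using a number of members of $\mathcal C$ that is polylogarithmic in the inverse density. For mixing fidelities this number matches the classical hardcore lemma.
3. **(Section 1.3 and Section 6)** We prove lower bounds, including one showing that the bound of [GPT26] is tight for general fidelities.

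### 1.1 Universal Channels for Every Alphabet

A channel $W$ and a class $\mathcal A$ of actions have *complexity $(m,t)$* if there are $c_1,\dots,c_m\in\mathcal C$ with the following property. One can sample from $W(x,y)$, or evaluate $a(x,j)$ for any $a\in\mathcal A$, in $t$ operations, while accessing $x$ only through single coordinates $c_i(x,j')$. An operation is such a query, a uniform random draw, or an arithmetic operation, comparison or exponential on real numbers. Constants and labels may be hardwired. Thus our results are nonuniform, as are those of [GPT26].

**Theorem 1.3 (Universal Hardness vs Fidelity).** *Let $\mathcal H$ be the family of all monotone fidelities or the family of all mixing fidelities. For every distribution, every finite $\mathcal C\subseteq\{\mathcal X\to[-1,1]^k\}$, and every $\varepsilon\in(0,1]$, there are a channel $W$ and a class $\mathcal A$ of $O(1/\varepsilon)$ actions such that:*

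- **(Masking)** $\mathrm{Adv}_{\mathcal C}(W)\le\varepsilon$.
- **(Universality)** *For every $h\in\mathcal H$,*
$$V_h(\mathcal A,\varepsilon/40)\ \le\ \mathrm{Fid}_h(W)\ \le\ V_h(\mathcal C,\varepsilon).$$
- **(Complexity)** *$W$ and $\mathcal A$ have complexity $\big(O(1/\varepsilon^2),\,\mathrm{poly}(1/\varepsilon)\big)$.*

*All implied constants are absolute. The actions are $\{0,1\}^k$-valued in the monotone case and bounded by $\mathrm{poly}(1/\varepsilon)$ in the mixing case.*

The profiles may be unbounded and arbitrarily hard to compute. One cannot in general demand $\mathrm{Fid}_h(W)=V_h(\mathcal C,\varepsilon)$ for all $h$ (Appendix A). For circuits, the theorem gives a statement that is meaningful for labels of any length.

**Corollary 1.4.** *Let $\mathbf x,\mathbf y$ be jointly distributed bit strings of any fixed lengths, let $S\ge1$, and let $\varepsilon\in(0,1]$. There is a channel $W$ that is $\varepsilon$-masking for Boolean circuits of size $S$ and has the following property. Every channel $W'$ that is $(\varepsilon/40)$-masking for circuits of size $S\cdot\mathrm{poly}(1/\varepsilon)$ satisfies $\mathrm{Fid}_h(W')\le\mathrm{Fid}_h(W)$ for all monotone $h$.*

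### 1.2 A Universal Hardcore Lemma

A mixing channel is specified by a measure $\mu(x,y)\in[0,1]$, and its density is $\mathbb E\mu$. The hardcore lemma asks for advantage at most $\varepsilon$ *times* this density. Reducing the additive error to $\varepsilon\delta$ achieves this at density $\delta$, but costs $O(1/(\varepsilon\delta)^2)$ members. That is the bound for the binary measure of [CGKR25], whose universality was shown in [GPT26, Section 6.2].

**Theorem 1.5 (Relative Error).** *In the setting of Theorem 1.3, let $\delta\in(0,1]$. There are a channel $W$ and a class $\mathcal A$ of $O(1/(\varepsilon\delta))$ actions such that:*

- **(Masking)** $\mathrm{Adv}_{\mathcal C}(W)\le\varepsilon\max\{\delta,\mathrm{dens}(W)\}$.
- **(Universality)** *$V_h(\mathcal A,\varepsilon\delta/40)\le\mathrm{Fid}_h(W)$ for every $h\in\mathcal H$.*
- **(Complexity, Mixing)** *The complexity is $\big(O(\log(2/\delta)/\varepsilon^2),\,\mathrm{poly}(1/(\varepsilon\delta))\big)$, and the actions are bounded by $\mathrm{poly}(1/(\varepsilon\delta))$.*
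- **(Complexity, Monotone)** *The complexity is $\big(O(\log^2(2/\delta)/\varepsilon^2),\,O(\log^4(2/\delta)/\varepsilon^5)\big)$, and the actions are $\{0,1\}^k$-valued.*

Theorem 1.3 is the case $\delta=1$, with the upper bound on fidelity supplied by Theorem 1.1.

To recover the classical lemma, take $k=2$ and the mixing identity profile, whose loss is the hinge loss. Suppose every predictor built from the stated number of members errs with probability at least $\delta$. Clipping and randomly rounding an action gives a predictor whose error is at most half its hinge loss. So every action in the span of $\mathcal A$ has loss at least $2\delta$, and our measure has the optimal density $2\delta$ or more.

The main new step is a way of combining AdaBoost's speed with bounded measures. Whenever boosting gets stuck, we *freeze* a fraction of each input. The fractions are chosen so that the frozen part carries a universal hardcore measure of its own. Boosting then continues on the remainder, and the frozen measures add up.

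### 1.3 Optimality

**Theorem 1.6 (Lower Bounds).** *Let $\varepsilon\in(0,1/8]$. In each case below there are a distribution and a class $\mathcal C\subseteq\{\mathcal X\to\{\pm1\}^k\}$ with the following property. Suppose that*

$$\mathrm{Adv}_{\mathcal C}(W)\le\varepsilon\max\{\delta,\mathrm{Fid}_h(W)\},\qquad \mathrm{Loss}_h(a)\le\mathrm{Fid}_h(W)+\delta/8,$$

*and that $a$ depends on $x$ only through $m$ members of $\mathcal C$. Then:*

- *(a) If $k$ is even, $\delta\in(0,1]$, and $h$ is mixing with the identity profile, then $m=\Omega(\log(2/\delta)/\varepsilon^2)$.*
- *(b) If $k$ is even, $\delta=1$, and $h$ is monotone with the identity profile, then $m=\Omega(1/\varepsilon^2)$.*
- *(c) If $k=2^\ell$, $\delta=1$, and $h(y,z)$ is the expected fraction of bits on which a sample from $z$ agrees with $y$, then $m=\Omega(\log(k)/\varepsilon^2)$.*

The fidelity in (c) admits $B\le2$ (Appendix A), so the factor $\log k$ in [GPT26] cannot be removed for arbitrary collections. We do not know whether the second factor of $\log(2/\delta)$ is needed in the monotone case of Theorem 1.5.

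### 1.4 Related Work

**Regularity.** The closest work is [GPT26]. We use its framework, the shapes of its two universal channels, and its idea of treating the duality gap as a test. Those channels extend binary constructions of [CDV24, CGKR25], which descend from [TTV09]. Hu and Vadhan [HV25] prove a universal pseudoentropy theorem whose circuit size is at least linear in $k$. We avoid this cost by never computing a distribution over all labels.

**Boosting.** For binary labels and a single loss, $O(\log(1/\delta)/\varepsilon^2)$ members were known to suffice [KS03, BHK09], also at optimal density [VZ13]. Our potentials are those of MadaBoost [DW00, KK09] and multiclass AdaBoost [FS97, ZZRH09]. Setting examples aside is familiar from noise-tolerant boosting [LS05, DIK+21], and [BDMM23] studies multiclass boosting with no dependence on $k$. Parts (a) and (b) of Theorem 1.6 adapt the known lower bounds of [Fre95, LTW11] to our setting. See [BHKT24] for a version for circuit size.

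**Pairs of Distributions.** Section 4 compares real pairs with uniformly labeled pairs by reweighting both, as in the hardcore lemma of Maurer and Tessaro [MT10]. Calibration has also been applied to pairs of distributions [MPV25, DT25]. A channel must in addition leave $x$ unchanged, which requires a further family of tests. Hiding a label among random decoys, as in Section 5.2, is standard in contrastive learning [OLV18].

**Multiple Losses at Once.** Decomposing concave functions into functions with one kink is classical. It underlies U-calibration [KLST23] and the threshold tests of [OKK25].

### 1.5 AI Methodology

The results and text of this paper were produced by an AI model (Claude). The proofs have not been refereed or formally verified.

## 2 Preliminaries

Throughout Sections 3–5, we fix

$$\gamma=\varepsilon/40,\qquad \rho=\gamma\delta,\qquad \Theta=\big\{i/\lceil1/\rho\rceil:1\le i\le\lceil1/\rho\rceil\big\}.$$

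For a function $a$ on $\mathcal X\times[k]$, let $\bar a(x)=\frac1k\sum_j a(x,j)$. We call $a$ *centered* if $\bar a\equiv0$. We use the inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$.

Once a family is fixed, we index $\mathrm{Loss}$, $\mathrm{Fid}$ and $V$ by profiles. We write $\mathrm{Loss}_\theta$ for the profile $\min(\cdot,\theta)$, where $\theta\in(0,1]$. In both families, $\mathrm{Loss}_\theta(0)=\theta$.

In the monotone family, every $\{0,1\}^k$-valued action satisfies

$$\mathrm{Loss}_\theta(a)\le\mathbb E\big[\theta(1-a(\mathbf x,\mathbf y))+\bar a(\mathbf x)\big],\tag{1}$$

because $\min(z_y,\theta)-\langle a,z\rangle\le\min(z_y,\theta)-a_yz_y\le\theta(1-a_y)$.

In the mixing family, every action satisfies

$$\mathrm{Loss}_\theta(a)=\mathbb E\,\varphi_\theta\big(a(\mathbf x,\mathbf y)-\bar a(\mathbf x)\big),\tag{2}$$

where

$$\varphi_\theta(t)=\max_{\mu\in[0,1]}\big[\min(\mu,\theta)-\mu t\big]=\max\{0,\ \theta(1-t),\ \theta-t\}.$$

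The function $\varphi_\theta$ is convex and $1$-Lipschitz, and $\varphi_\theta(t)\le(1-t)_+\le e^{-t}$.

## 3 Removing the Additive Error

In this section, we turn an approximate guarantee for the profiles $\min(\cdot,\theta)$ into an exact guarantee for all profiles. It suffices to raise the smallest probabilities of keeping the label to a common floor. The argument applies to both families.

**Lemma 3.1 (Raising the Floor).** *Let $\boldsymbol\mu\in[0,1]$ be a finitely supported random variable and let $\xi\ge0$. Suppose that $\mathcal A=\{a_\theta:\theta\in\Theta\}$ satisfies*

$$\mathrm{Loss}_\theta(a_\theta)\le\mathbb E\min(\boldsymbol\mu,\theta)+\xi\qquad\text{for all }\theta\in\Theta.$$

*Then for some $\theta_0\in[0,1]$, the variable $\boldsymbol\mu^+=\max(\boldsymbol\mu,\theta_0)$ satisfies $\mathbb E[\boldsymbol\mu^+-\boldsymbol\mu]\le\xi+2\rho$ and*

$$V_\psi(\mathcal A,\rho)\le\mathbb E\,\psi(\boldsymbol\mu^+)\qquad\text{for every profile }\psi.$$

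*Proof.* Put $\tau=\xi+2\rho$. Let $\theta_0$ be the largest number in $[0,1]$ with $\mathbb E(\theta_0-\boldsymbol\mu)_+\le\tau$. We first show that every $\theta\in(0,1]$ has an action $b_\theta\in\mathcal A\cup\{0\}$ with

$$\mathrm{Loss}_\theta(b_\theta)+\rho\,\mathbf 1[b_\theta\ne0]\le\mathbb E\min(\boldsymbol\mu^+,\theta).\tag{3}$$

If $\theta\le\theta_0$, take $b_\theta=0$. Both sides then equal $\theta$.

If $\theta>\theta_0$, then $\theta_0<1$, so $\mathbb E(\theta_0-\boldsymbol\mu)_+=\tau$ by continuity. Round $\theta$ up to $\theta'\in\Theta$ and take $b_\theta=a_{\theta'}$. Since $\mathrm{Loss}_\theta\le\mathrm{Loss}_{\theta'}$ and $\theta'-\theta\le\rho$,

$$\mathrm{Loss}_\theta(b_\theta)+\rho\le\mathbb E\min(\boldsymbol\mu,\theta)+\tau=\mathbb E\min(\boldsymbol\mu^+,\theta).$$

This proves (3).

Now fix a profile $\psi$ and a real number $v>\mathbb E\psi(\boldsymbol\mu^+)$. A closed proper concave function is the infimum of its affine majorants. A majorant of negative slope can be replaced on $[0,1]$ by the smaller majorant $\psi(1)$. As $\boldsymbol\mu^+$ has finite support, some minimum $\tilde\psi\ge\psi$ of finitely many nondecreasing affine functions therefore has $\mathbb E\tilde\psi(\boldsymbol\mu^+)<v$.

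Write $\tilde\psi=\tilde\psi(0)+\sum_i\beta_i\min(\cdot,\theta_i)$, where $\beta_i\ge0$ and $\theta_i\in(0,1]$. The coefficients are the drops in slope, together with the final slope at $\theta_i=1$. Consider the action $\sum_i\beta_ib_{\theta_i}$. A supremum of a sum is at most the sum of the suprema, so (3) gives

$$V_\psi(\mathcal A,\rho)\le\tilde\psi(0)+\sum_i\beta_i\big(\mathrm{Loss}_{\theta_i}(b_{\theta_i})+\rho\,\mathbf 1[b_{\theta_i}\ne0]\big)\le\mathbb E\tilde\psi(\boldsymbol\mu^+)<v.$$

Since $v$ was arbitrary, the lemma follows, including when $\mathbb E\psi(\boldsymbol\mu^+)=-\infty$. ∎

## 4 Monotone Fidelities

In this section, we prove the monotone case of Theorem 1.5. The channel either keeps its label or replaces it by rejection sampling. A score $s:\mathcal X\times[k]\to\mathbb R$ controls both steps.

### 4.1 Constructing the Score

Let $\mathbf j$ be an independent uniform label. Given $s$, define

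$$
\begin{gathered}
\mu=\min(1,e^{-s}),\qquad \nu=\min(1,e^{s}),\qquad D=\delta+\mathbb E\mu(\mathbf x,\mathbf y)+\mathbb E\nu(\mathbf x,\mathbf j),\\
\Gamma(f)=\mathbb E[(\mu f)(\mathbf x,\mathbf y)]-\mathbb E[(\nu f)(\mathbf x,\mathbf j)].
\end{gathered}
$$

Let $N=\lceil2/\gamma\rceil$. For a seed $\omega=(j_i,\zeta_i)_{i\le N}\in([k]\times[0,1])^N$, let $J_\omega(x)$ be the first $j_i$ with $\zeta_i>\nu(x,j_i)$. If there is none, let $J_\omega(x)=1$. The *tests* for $s$ are the following $[-1,1]$-valued functions:

1. the constant $1$ and the members of $\mathcal C$;
2. the actions $a_\theta(x,j)=\mathbf 1[\mu(x,j)<\theta]$, for $\theta\in\Theta$;
3. the functions $(x,j)\mapsto c(x,J_\omega(x))$, for all $c\in\mathcal C$ and all seeds $\omega$.

**Lemma 4.1.** *Some score satisfies $|\Gamma(f)|\le\gamma D$ for all of its tests $f$. It uses at most $T=O(\log^2(2/\delta)/\gamma^2)$ members of $\mathcal C$. For any $x$, it can be evaluated at $N+1$ labels in $O(T^2N)$ operations.*

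*Proof.* Let $F(t)=e^{-t}$ for $t\ge0$ and $F(t)=1-t$ for $t<0$. Define

$$\Phi(s)=\mathbb EF(s(\mathbf x,\mathbf y))+\mathbb EF(-s(\mathbf x,\mathbf j))\ge0.$$

Put $L=\ln(1/\delta)$. Let $s^\circ$ equal $L$ where $s\ge0$ and $-L$ elsewhere. Start from $s=0$, where $\Phi=2$, and repeat the following round.

- **(Reset)** If $\Phi(s^\circ)<\Phi(s)$, replace $s$ by $s^\circ$.
- **(Update)** If a test for the current score has $|\Gamma(f)|>\gamma D$, replace $s$ by $s+\eta f$, where $\eta=(\gamma/2)\,\mathrm{sign}\,\Gamma(f)$. Otherwise stop.

We have $\mu=1$ where $s<0$, and $\nu=1$ where $s\ge0$. Hence, pointwise,

$$F(s^\circ)\le\delta+(1+L)\mu,\qquad F(-s^\circ)\le\delta+(1+L)\nu.$$

Since $(s^\circ)^\circ=s^\circ$, the score at the start of each update satisfies

$$\Phi(s)+\delta\le\Phi(s^\circ)+\delta\le(3+L)D.\tag{4}$$

Next, let $\kappa(t)=-F'(t)=\min(1,e^{-t})$. We have $\kappa(t+v)\ge\kappa(t)e^{-v}$ for $v\ge0$, and the reverse inequality for $v\le0$. Integrating gives

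$$F(t+z)-F(t)\le\kappa(t)(e^{-z}-1)\le\kappa(t)(-z+z^2)\qquad(|z|\le1).$$

Therefore an update satisfies

$$\Phi(s+\eta f)\le\Phi(s)-\eta\Gamma(f)+\eta^2D\le\Phi(s)-\gamma^2D/4.$$

By (4), it multiplies $\Phi+\delta$ by at most $1-\gamma^2/(4(3+L))$. Resets do not increase $\Phi$. So there are at most $T=4(3+L)\ln(1+2/\delta)/\gamma^2$ updates, each using at most one member of $\mathcal C$.

To evaluate the final score, hardwire the choices made in all rounds. The chosen seeds contain at most $TN$ labels. For a given $x$, keep a table of the scores of these labels and of the requested labels. Each round can be replayed on this table in $O(TN)$ operations. ∎

### 4.2 Deriving the Channel

*Proof of Theorem 1.5, monotone case.* Take the score from Lemma 4.1, and let $\mathcal A$ consist of its tests of type 2.

*Fidelity.* Wherever $a_\theta=1$ we have $\mu<1$, and hence $\nu=1$. Thus

$$\mathbb E\bar a_\theta(\mathbf x)=\mathbb E[(\nu a_\theta)(\mathbf x,\mathbf j)]\le\mathbb E[(\mu a_\theta)(\mathbf x,\mathbf y)]+\gamma D.$$

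Since $\theta(1-a_\theta)+\mu a_\theta=\min(\mu,\theta)$, inequality (1) gives

$$\mathrm{Loss}_\theta(a_\theta)\le\mathbb E\min(\mu(\mathbf x,\mathbf y),\theta)+\gamma D.$$

Lemma 3.1 now supplies $\mu^+=\max(\mu,\theta_0)$ with $\mathbb E[(\mu^+-\mu)(\mathbf x,\mathbf y)]\le3\gamma D$. Let $q(x)$ be the law of $J_\omega(x)$ for a uniform seed, and define

$$W(x,y)=\mu^+(x,y)\,e_y+(1-\mu^+(x,y))\,q(x).$$

Then $W(x,y)_y\ge\mu^+(x,y)$. Hence $\mathrm{Fid}_\psi(W)\ge V_\psi(\mathcal A,\rho)$ for every profile $\psi$.

*Masking.* Fix $c\in\mathcal C$ and let $c_q(x)=\langle c(x),q(x)\rangle$. Replacing $\mu^+$ by $\mu$ changes the advantage of $c$ by at most $6\gamma D$. After this replacement, the signed advantage is

$$
\mathbb E[(\mu(c-c_q))(\mathbf x,\mathbf y)]-\mathbb E[(c-c_q)(\mathbf x,\mathbf j)]
=\Gamma(c)-\Gamma(c_q)-\mathbb E[((1-\nu)(c-c_q))(\mathbf x,\mathbf j)].
$$

The first two terms on the right are each at most $\gamma D$ in absolute value, because $c$ is a test and $c_q$ is an average of tests of type 3.

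For the last term, condition on $\mathbf x=x$. The term vanishes if $\bar\nu=1$. Otherwise, let $q^*$ be the distribution proportional to $1-\nu(x,\cdot)$. Then $q=(1-\bar\nu^N)q^*+\bar\nu^Ne_1$, so the conditional term has absolute value

$$(1-\bar\nu)\,|\langle c,q^*-q\rangle|\le2(1-\bar\nu)\bar\nu^N\le2\bar\nu/N\le\gamma\bar\nu.$$

Here we used that $N(1-\bar\nu)\bar\nu^{N-1}$ is a binomial probability. The last term therefore contributes at most $\gamma D$, and $\mathrm{Adv}_{\mathcal C}(W)\le9\gamma D$.

The constant test gives $D\le\delta+2\mathbb E\mu(\mathbf x,\mathbf y)+\gamma D$. Hence $D\le4\max\{\delta,\mathrm{dens}(W)\}$, and the masking bound follows from $36\gamma\le\varepsilon$.

*Complexity.* Sampling from $W(x,y)$ requires the score at $y$ and at $N$ fresh labels. Evaluating an action requires it at one label. Lemma 4.1 gives the stated bounds. ∎

*Proof of Corollary 1.4.* Run the construction with $\delta=1$, taking $\mathcal C$ to be the $\{0,1\}$-valued functions of $(x,j)$ with circuits of size $S$. No reset occurs, since $s^\circ=0$. Every score is $\gamma/2$ times an integer of magnitude $O(1/\varepsilon^2)$. Every condition on $\mu$ or $\nu$ compares such an integer with a hardwired threshold. So each $a_\theta$ has a circuit of size $S\cdot\mathrm{poly}(1/\varepsilon)$. By Theorem 1.1, $\mathrm{Fid}_h(W')\le V_h(\mathcal A,\varepsilon/40)\le\mathrm{Fid}_h(W)$. ∎

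## 5 Mixing Fidelities

In this section, we prove the mixing case of Theorem 1.5. We first obtain the optimal number of members while allowing $\mathrm{poly}(k)$ operations. We then remove the dependence on $k$.

### 5.1 Boosting with Freezing

In this subsection, functions inside expectations are evaluated at $(\mathbf x,\mathbf y)$.

**Lemma 5.1.** *There are a measure $\mu:\mathcal X\times[k]\to[0,1]$ and centered actions $(a_\theta)_{\theta\in\Theta}$ such that, with $D=\max\{\delta,\mathbb E\mu\}$,*

$$|\mathbb E[\mu(c-\bar c)]|\le3\gamma D\quad(c\in\mathcal C),\qquad
\mathbb E\varphi_\theta(a_\theta)\le\mathbb E\min(\mu,\theta)+4\gamma D\quad(\theta\in\Theta).$$

*Together they use $O(\log(2/\delta)/\gamma^2)$ members of $\mathcal C$. Their magnitudes and evaluation costs are at most $\mathrm{poly}(k,1/\gamma,\log(2/\delta))$.*

*Proof.* We maintain a centered score $s$, initially $0$, and a *live weight* $w:\mathcal X\to[0,1]$, initially $1$. The potential is $\Phi=\mathbb E[we^{-s}]$.

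*The measure and actions of a score.* Let $j^*(x)$ be the first label minimizing $s(x,\cdot)$. Define

$$b(x)=-s(x,j^*(x))\ge0,\qquad r=e^{-s-b}\in(0,1].$$

For $j\ne j^*(x)$, let $v_\theta(x,j)=\mathbf 1[r(x,j)<\theta]$. Choose $v_\theta(x,j^*(x))\le0$ so that $v_\theta$ is centered. Then $|v_\theta|\le k$, and pointwise

$$\varphi_\theta(v_\theta)=\min(r,\theta)-rv_\theta.\tag{5}$$

Indeed, at $j^*$ we have $r=1$, and both sides equal $\theta-v_\theta$. At other labels both sides equal $0$ if $r<\theta$, and $\theta$ otherwise.

*The procedure.* While $\Phi>\gamma\delta$, compute

$$M=\max\{b(x):w(x)>0\},\qquad \sigma=w\min(1,e^{b-M+1}),\qquad \alpha=\min(1,e^{M-1-b}),$$

and the tolerance $\gamma'=\gamma\sqrt{1+\delta/\Phi}$. Note that $\gamma'\le\sqrt{\gamma^2+\gamma}\le1$. The weight $\sigma$ is the part that we propose to freeze. It is chosen so that its measure is within a constant factor of a multiple of the AdaBoost weights:

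$$\sigma r=e^{1-M}\,\alpha we^{-s},\qquad 1/e\le\alpha\le1\ \text{ wherever }w>0.\tag{6}$$

The tests are the centered functions $\pm(c-\bar c)$ for $c\in\mathcal C$, which are bounded by $G=2$, and $\pm v_\theta$ for $\theta\in\Theta$, which are bounded by $G=k$. Perform one of two steps.

- **(Boost)** If some test has $\mathbb E[\sigma rf]>\gamma'\mathbb E[\sigma r]$, replace $s$ by $s+\eta\alpha f$, where $\eta=\gamma'/(2G^2)$.
- **(Freeze)** Otherwise, record $\sigma$, $r$ and the $v_\theta$, and replace $w$ by $w-\sigma$.

The score stays centered because $\alpha$ depends only on $x$.

*Counting the steps.* By (6), the test used in a boost satisfies $\mathbb E[\alpha we^{-s}f]>\gamma'\mathbb E[\alpha we^{-s}]$. Since $|\eta\alpha f|\le1$ and $\alpha^2\le\alpha$, the new potential is at most

$$\Phi-(\eta\gamma'-\eta^2G^2)\,\mathbb E[\alpha we^{-s}]
\le\Phi-\frac{\gamma'^2\Phi}{4eG^2}
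=\Phi-\frac{\gamma^2(\Phi+\delta)}{4eG^2}.$$

Freezing does not increase $\Phi$, and $\Phi+\delta$ stays in $[\delta,1+\delta]$. Thus at most $16e\ln(1+1/\delta)/\gamma^2$ boosts use a member of $\mathcal C$, and at most $4ek^2\ln(1+1/\delta)/\gamma^2$ use some $v_\theta$.

Initially $M=0$, and $M$ is never negative. A boost raises $M$ by at most $1$. A freeze sets $w(x)=0$ whenever $b(x)\ge M-1$, so it lowers $M$ by at least $1$ or ends the procedure. Hence the number of freezes is at most one more than the number of boosts.

*The output.* Index the freezes by $i$, and use subscripts for the quantities at the start of each freeze. With $w,s$ denoting the final values, define

$$\mu=\sum_i\sigma_ir_i,\qquad a_\theta=\sum_i\sigma_iv_{\theta,i}+ws.$$

Since $\sum_i\sigma_i+w=1$, we have $\mu\in[0,1]$, and each $a_\theta(x)$ is a convex combination of centered vectors. Each boost changes $s$ by at most $1$. With $M$, $\eta$ and the choice of test hardwired, each step can be replayed at a given $x$ in $O(k)$ operations. This proves the bounds on magnitude and cost.

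*The accumulated error.* Put $d_i=\mathbb E[\sigma_ir_i]$ and $S_i=\sum_{l\ge i}d_l$, so that $S_1=\mathbb E\mu$. Freeze $i$ lowers the potential by $\mathbb E[\sigma_ie^{-s_i}]$, which is at least $d_i$ because $b_i\ge0$. The potential is nonnegative and never increases, so $\Phi_i\ge S_i$. It follows that

$$\sum_i\frac{d_i}{\sqrt{\Phi_i}}\le2\sum_i\big(\sqrt{S_i}-\sqrt{S_{i+1}}\big)=2\sqrt{\mathbb E\mu}.$$

Using $\gamma_i'\le\gamma(1+\sqrt{\delta/\Phi_i})$, we obtain

$$\sum_i\gamma_i'd_i\le\gamma\big(\mathbb E\mu+2\sqrt{\delta\,\mathbb E\mu}\big)\le3\gamma D.\tag{7}$$

At freeze $i$, every test satisfies $|\mathbb E[\sigma_ir_if]|\le\gamma'_id_i$. Summing this for $f=c-\bar c$ proves the first inequality of the lemma.

For the second, convexity of $\varphi_\theta$ and (5) give

$$\varphi_\theta(a_\theta)\le\sum_i\sigma_i\min(r_i,\theta)-\sum_i\sigma_ir_iv_{\theta,i}+we^{-s}.$$

The first sum is at most $\min(\mu,\theta)$. By (7), the second sum has expectation at most $3\gamma D$ in absolute value. The last term has expectation at most $\gamma\delta$ by the stopping rule. ∎

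### 5.2 Reducing the Alphabet

We now hide the label in a short list of random decoys and apply Lemma 5.1 to the problem of finding its position.

*Proof of Theorem 1.5, mixing case.* Let $K=\lceil\rho^{-2}\rceil$. A seed $\omega$ consists of a uniform position $\mathbf i\in[K]$ and an independent uniform list in $[k]^K$. Let $\Lambda_\omega(j)$ be this list with position $\mathbf i$ overwritten by $j$.

Consider the $K$-class instance with feature $\mathbf x'=(\mathbf x,\Lambda_\omega(\mathbf y))$ and label $\mathbf i$. Each $c\in\mathcal C$ induces a function $c'((x,\Lambda),l)=c(x,\Lambda_l)$. Lemma 5.1 gives a measure $\mu'$ and actions $a'_\theta$, which are centered on all of $\mathcal X\times[k]^K$ and bounded by some $R=\mathrm{poly}(1/\rho)$. Put $\boldsymbol\mu=\mu'(\mathbf x',\mathbf i)$ and $D=\max\{\delta,\mathbb E\boldsymbol\mu\}$.

*Transferring the measure.* Given $(\mathbf x,\mathbf y,\mathbf i)$, the other $K-1$ entries of the list are independent and uniform. Hence

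$$\mathbb E\big(\overline{c'}(\mathbf x')-\bar c(\mathbf x)\big)^2\le\frac{4+(K-1)}{K^2}\le4\rho^2.$$

Since $c'(\mathbf x',\mathbf i)=c(\mathbf x,\mathbf y)$, Lemma 5.1 and Cauchy–Schwarz give

$$\big|\mathbb E[\boldsymbol\mu\,(c(\mathbf x,\mathbf y)-\bar c(\mathbf x))]\big|\le3\gamma D+2\rho\le5\gamma D.\tag{8}$$

*Transferring the actions.* Fix $\theta\in\Theta$, and define

$$\tilde a_\omega(x,j)=a'_\theta\big((x,\Lambda_\omega(j)),\mathbf i\big),\qquad a^*=\mathbb E_\omega\tilde a_\omega.$$

If $j$ is uniform, then $\Lambda_\omega(j)$ is a uniform list that is independent of $\mathbf i$. As $a'_\theta$ is centered, it follows that $a^*$ is exactly centered. By (2) and Jensen's inequality,

$$\mathrm{Loss}_\theta(a^*)\le\mathbb E\varphi_\theta(a'_\theta(\mathbf x',\mathbf i))\le\mathbb E\min(\boldsymbol\mu,\theta)+4\gamma D.$$

Let $a_\theta$ be the average of $\tilde a_\omega$ over $\lceil4R^2/\rho^2\rceil$ independent seeds. For each $(x,y)$, the variable $a_\theta(x,y)-\bar a_\theta(x)$ is an average of independent terms bounded by $2R$. It has mean $a^*(x,y)$ and variance at most $\rho^2$. Since $\varphi_\theta$ is $1$-Lipschitz, (2) shows that some choice of the seeds satisfies

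$$\mathrm{Loss}_\theta(a_\theta)\le\mathrm{Loss}_\theta(a^*)+\rho\le\mathbb E\min(\boldsymbol\mu,\theta)+5\gamma D.$$

Hardwire these seeds, and let $\mathcal A=\{a_\theta:\theta\in\Theta\}$.

*The channel.* Lemma 3.1 gives $\boldsymbol\mu^+=\max(\boldsymbol\mu,\theta_0)$ with $\mathbb E[\boldsymbol\mu^+-\boldsymbol\mu]\le7\gamma D$. On input $(x,y)$, the channel $W$ draws a seed and keeps $y$ with probability $\boldsymbol\mu^+$. Otherwise it outputs a uniform label. This is a mixing channel with measure $\mathbb E_\omega\boldsymbol\mu^+$. By concavity, every profile satisfies

$$\mathrm{Fid}_\psi(W)\ge\mathbb E\psi(\boldsymbol\mu^+)\ge V_\psi(\mathcal A,\rho).$$

By (8) and $|c-\bar c|\le2$,

$$\mathrm{Adv}_{\mathcal C}(W)\le5\gamma D+14\gamma D\le\varepsilon\max\{\delta,\mathrm{dens}(W)\}.$$

The channel and all actions use the same $O(\log(2/\delta)/\gamma^2)$ members of $\mathcal C$. A coordinate of $c'$ costs one query to $c$, so each evaluation or sample takes $\mathrm{poly}(1/\rho)$ operations. ∎

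## 6 Lower Bounds

In this section, we derive all three lower bounds from one instance, in which each member of $\mathcal C$ reveals a noisy copy of one bit of the label.

*Proof of Theorem 1.6.* Take $\ell=1$ in cases (a) and (b). Let $\chi:[k]\to\{\pm1\}^\ell$ have fibers of equal size. In case (c), let it list the bits of the label. Put $\beta=4\varepsilon\le1/2$ and $n=\lceil(\varepsilon\delta)^{-2}\rceil$.

Let $\mathbf y$ be uniform. Given $\mathbf y$, let $\mathbf x\in\{\pm1\}^{\ell\times n}$ have independent entries with $\mathbb E[\mathbf x_{li}\mid\mathbf y]=\beta\chi_l(\mathbf y)$. The class consists of the centered functions $c_{li}(x,j)=x_{li}\chi_l(j)$.

*Masking limits fidelity.* Let $\tilde{\mathbf y}$ be the output of $W$. The average of row $l$ differs from $\beta\chi_l(\mathbf y)$ by at most $n^{-1/2}\le\varepsilon\delta$ in expectation. Averaging the advantages of $c_{l1},\dots,c_{ln}$ gives

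$$4\varepsilon\,\mathbb E[\chi_l(\mathbf y)\chi_l(\tilde{\mathbf y})]\le\mathrm{Adv}_{\mathcal C}(W)+\varepsilon\delta.\tag{9}$$

*Few members limit learning.* The action $a$ depends on only $m$ entries of $\mathbf x$, say $m_l$ in row $l$. Given these entries, the signs $\chi_l(\mathbf y)$ are independent, with some means $\mathbf t_l\in(-1,1)$, and $\mathbf y$ is uniform within its fiber. Let $P_\pm$ be the law of the observed entries in row $l$ given $\chi_l(\mathbf y)=\pm1$. By Bayes' rule,

$$\mathbb E\sqrt{1-\mathbf t_l^2}=\sum_z\sqrt{P_+(z)P_-(z)}=(1-\beta^2)^{m_l/2}.$$

Jensen's inequality gives $(\mathbb E|\mathbf t_l|)^2+(\mathbb E\sqrt{1-\mathbf t_l^2})^2\le1$. Therefore

$$(\mathbb E|\mathbf t_l|)^2\le1-(1-\beta^2)^{m_l}\le\beta^2m_l.\tag{10}$$

If a channel $W^*$ has exactly uniform output given the observed entries, then $\mathrm{Loss}_h(a)\ge\mathrm{Fid}_h(W^*)$. This follows by substituting $z=W^*(\mathbf x,\mathbf y)$ in the definition of the loss.

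*Case (a).* The hypothesis makes $d=\mathrm{Fid}_h(W)$ finite, so $W$ is a mixing channel and $\mathbb E[\chi_1(\mathbf y)\chi_1(\tilde{\mathbf y})]=d$. By (9), $4d\le\max\{\delta,d\}+\delta$, so $d\le\delta/2$ and $\mathrm{Loss}_h(a)\le5\delta/8$.

Take $W^*$ to be the mixing channel with measure $(1-|\mathbf t_1|)/(1+\mathbf t_1\chi_1(\mathbf y))$. It keeps conditional mass $(1-|\mathbf t_1|)/k$ at every label. So its output is conditionally uniform, and its density is $1-\mathbb E|\mathbf t_1|$. Thus $\mathbb E|\mathbf t_1|\ge1-5\delta/8$, and (10) yields

$$(1-\beta^2)^m\le1-(1-5\delta/8)^2\le\min\{55/64,\ 5\delta/4\}.$$

Since $-\ln(1-\beta^2)\le2\beta^2$, we get $m=\Omega(\log(2/\delta)/\varepsilon^2)$.

*Cases (b) and (c).* By (9), $\Pr[\chi_l(\tilde{\mathbf y})=\chi_l(\mathbf y)]\le3/4$ for each $l$. Hence $\mathrm{Fid}_h(W)\le3/4$ and $\mathrm{Loss}_h(a)\le7/8$.

In (b), let $W^*$ maximally couple the conditional law of $\mathbf y$ with $u$. In (c), let it maximally couple each bit with a uniform bit, independently across bits. The relevant total variation distances are $|\mathbf t_l|/2$. By (10) and Cauchy–Schwarz,

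$$\frac78\ge\mathrm{Fid}_h(W^*)=1-\frac1{2\ell}\sum_l\mathbb E|\mathbf t_l|\ge1-\frac\beta2\sqrt{\frac m\ell}.$$

Therefore $m\ge\ell/(256\varepsilon^2)$. ∎

## A Additional Calculations

**No Common Exact Maximizer.** Take $k=2$ and three equally likely inputs, all labeled $1$. Let $\mathcal C$ contain only $c(x)=(t_x,-t_x)$, where $t=(-\frac12,\frac12,1)$. A mixing channel is $(\mathcal C,0)$-masking exactly when $\mu_1=\mu_2+2\mu_3$. Its density is maximized only at $\mu=(1,1,0)$. For the profile $\min(\cdot,\frac13)$, this measure has fidelity $\frac29$, whereas $(1,\frac13,\frac13)$ has fidelity $\frac13$. So the two profiles have no common maximizer. The same holds for all sufficiently small $\varepsilon>0$, since a limit point of common maximizers as $\varepsilon\to0$ would be a common maximizer at $\varepsilon=0$.

**The Parameter $B$.** In [GPT26], $B$ must bound $|g(y,a)-h(y,z_{(y)})|$ for every label $y$ and every label distribution $p$. Here $g(y,a)=\sup_z[h(y,z)-\langle a,z\rangle]$, the vector $a$ is a centered action of lowest loss under $p$, and $z_{(y)}$ is the output on $y$ of a highest-fidelity channel taking $p$ to $u$.

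For the mixing identity profile, let $p$ be positive with a unique least likely label $j$. The best action is $\vec1-ke_j$, whose loss at $j$ is $k$. The fidelity is at most $1$, so $B\ge k-1$.

For the fidelity in Theorem 1.6(c), $g(y,a)=\max_j[H(y,j)-a_j]$, where $H(y,j)\in[0,1]$ is the fraction of agreeing bits. Lowering each coordinate of $a$ to at most $1+\min_ja_j$ leaves this maximum unchanged and does not increase $\bar a$. After recentering, some best action therefore has $\min_j a_j\in[-1,0]$. For this action $g\in[0,2]$. Since $h\in[0,1]$, we can take $B\le2$.
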